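# Expected shortfall: A short proof of the Beta certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision in a convex subset of $\mathbb R^d$ is chosen by minimizing the average of the $k$ largest among $N\ge k+d$ independent, identically distributed convex losses. Assume that, almost surely, the minimizer exists and is unique at every sample size and no $d+2$ losses meet at a point. Ramponi and Campi (2018) proved that the probability of a new loss exceeding the $(k+d)$th largest observed loss, at the chosen decision, then has the $\mathrm{Beta}(k+d,N+1-k-d)$ distribution. We give a shorter, self-contained proof under the same assumptions. A binomial coefficient is bracketed between the numbers of subsamples that pass a strict and a weak version of a hold-out test. The two numbers have the same mean, and this yields every moment of the distribution. Ties at the threshold need not be excluded, and no selection function has to be constructed.

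*Keywords:* Stochastic programming; Scenario approach; Expected shortfall; CVaR; Distribution-free certificates

## 1. Introduction

The subject of this paper is the decision

$$x_N^*=\arg\min_{x\in\mathcal X}\ \{\text{mean of the $k$ largest of } L(x,\delta_1),\dots,L(x,\delta_N)\}. \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^d$ is convex, the cost $L$ is convex in $x$, and $\delta_1,\dots,\delta_N$ are independent observations with a common law $\mathsf P$. The objective is the empirical form of the Expected Shortfall, or Conditional Value-at-Risk (Rockafellar & Uryasev, 2000). For $N\ge k+d$, the $(k+d)$th largest observed cost at $x_N^*$ is called the *shortfall threshold* and is denoted by $\bar L_N$.

**Example 1.1** (Portfolio selection). Capital is split among $d+1$ assets, and $x$ lists the fractions placed in the first $d$. If $\delta$ is the vector of one day's returns, the loss $L(x,\delta)$ is affine in $x$. Problem (1) picks the portfolio whose $k$ worst days on record are mildest on average. The investor would like to know how likely it is that a future day brings a loss above $\bar L_N$.

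Ramponi and Campi (2018, Theorem 3.1) answered this question exactly. Under a uniqueness assumption and a non-degeneracy assumption, both recalled in Section 3,

$$\mathsf P\{\delta: L(x_N^*,\delta)>\bar L_N\}\ \sim\ \mathrm{Beta}(k+d,\,N+1-k-d), \tag{2}$$

whatever $\mathsf P$ may be. Much of their proof is spent showing that the sample almost surely singles out $k+d$ observations without ambiguity, and then following this selection as observations are added.

We show that this work can be skipped. Enlarge the sample to a pool of $m$ observations and solve the pooled problem. Mark $k+d$ observations with the largest costs at its solution, *breaking ties in any way*. Now train on $N$ members of the pool and hold out the rest.

- If all held-out costs are strictly below the threshold, then every marked observation was used in training.
- If every marked observation was used in training, then no held-out cost is above the threshold.

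The number of training sets that contain the marked observations is a fixed binomial coefficient. Strict and weak inequality are equally probable for a held-out cost, so the two implications give an identity in expectation, and (2) follows.

### 1.1. Structure of the paper

Section 2 fixes the notation and compares the argument with earlier ones. Section 3 contains the complete proof of (2). Section 4 applies the same argument to weighted objectives and lower thresholds, and Section 5 concludes.

## 2. Formal definitions and problem position

Let $\mathcal X\subseteq\mathbb R^d$ be convex and let $(\Delta,\mathcal F,\mathsf P)$ be a probability space. The function $L:\mathcal X\times\Delta\to\mathbb R$ is measurable in $\delta$ for each $x$ and convex in $x$ for each $\delta$. The observations $\delta_1,\delta_2,\dots$ are independent with law $\mathsf P$, and $L_i:=L(\cdot,\delta_i)$. Fix integers $k\ge1$ and $N\ge r$, where

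$$r:=k+d.$$

The letter $K$ always stands for a set of $k$ indices. For a finite set $J$ of at least $k$ indices, put

$$S_K(x):=\sum_{i\in K}L_i(x),\qquad f_J(x):=\max_{K\subseteq J}S_K(x). \tag{3}$$

Thus $f_J(x)$ is the sum of the $k$ largest costs indexed by $J$. Let $x_J$ be its minimizer over $\mathcal X$. If $|J|\ge r$, let $\bar L_J$ be the $r$th largest of the numbers $L_i(x_J)$, $i\in J$, counted with multiplicity. The *probability of shortfall* is

$$\mathrm{PS}_J:=\mathsf P\{\delta: L(x_J,\delta)>\bar L_J\}.$$

For $J=\{1,\dots,N\}$ these objects are written $x_N^*$, $\bar L_N$ and $\mathrm{PS}_N$. As is implicit in Ramponi and Campi (2018), $\bar L_J$ and $L(x_J,\delta)$ are taken to be jointly measurable in the observations and $\delta$, so that $\mathrm{PS}_J$ is a random variable.

### 2.1. Comparison with other results in the literature

The identification of a scenario risk through its moments goes back to Campi and Garatti (2008). For $k=1$, Carè, Garatti, and Campi (2015) found the joint law of the risks of the empirical costs of rank $d+1$ and beyond. Arici, Campi, Carè, Dalai, and Ramponi (2021) develop the theory of empirical CVaR toward order and structure selection; their proofs are not examined here.

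The proof of (2) by Ramponi and Campi (2018) has four main stages. Their Proposition 3.2 excludes ties across the threshold, by deleting the tied functions and taking a union bound over subproblems. Their Proposition 3.3 determines, case by case, how the resulting selection of indices reacts to one more observation. That proposition is then iterated to set up a moment problem for the sample size $k+d$. A second integration carries the solution to the sample size $N$.

The closest work, and the shortest treatment of the last two stages known to us, is Calafiore (2026, Theorem 4.1 and Corollary 4.5). It obtains the moments directly at size $N$ by counting the training sets, within a larger pool, that contain a set called the boundary. For one held-out observation, this kind of double counting is the sampling lemma of Gärtner and Welzl (2001). Calafiore's theorem takes as hypotheses that the boundary is given by a measurable, permutation-equivariant map, that it is contained in the training set *exactly* when all held-out points are accepted, and that it survives the deletion of other points. For expected shortfall these hypotheses still have to be verified, which is the role of the first two stages above.

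We borrow the count over training sets, the appeal to moments, and the standard fact that inactive constraints of a convex program can be dropped. Lemma 3.1 below is also due to Ramponi and Campi. Our contribution is to replace the exact equivalence by two implications that hold for every tie-breaking. This removes the exclusion of ties, the selection or boundary map, and the verification of its properties. The marked set is not even required to be measurable. What remains of the geometry is one deterministic proposition, proved directly from convexity.

## 3. Probabilistic certificates

The two assumptions are those of Ramponi and Campi (2018).

**Assumption 3.1.** For each $m\ge k$, the function $f_{\{1,\dots,m\}}$ almost surely has exactly one minimizer over $\mathcal X$.

**Assumption 3.2.** Almost surely, there is no $x\in\mathcal X$ with $L_1(x)=\dots=L_{d+2}(x)$.

**Lemma 3.1.** *Under Assumption 3.2, $\mathsf P\{\delta:L(x,\delta)=l\}=0$ for all $x\in\mathcal X$ and $l\in\mathbb R$.*

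**Proof.** The $(d+2)$th power of this probability is the probability that $L_1(x)=\dots=L_{d+2}(x)=l$, which is zero. □

Fix $m>N$ and call $\{1,\dots,m\}$ the *pool*. Write $f:=f_{\{1,\dots,m\}}$, and let $x^*$ be the minimizer of $f$. From now on all indices belong to the pool, and $J$ ranges over its subsets of size $N$. The strict and the weak hold-out test are the events

$$A_J:=\{L_j(x_J)<\bar L_J\ \text{ for all } j\notin J\},\qquad B_J:=\{L_j(x_J)\le\bar L_J\ \text{ for all } j\notin J\}.$$

Call a realization of the pool *regular* if $f$ and every $f_J$ have a unique minimizer and no $d+2$ of the functions $L_1,\dots,L_m$ agree at a point. These are finitely many conditions, so under Assumptions 3.1 and 3.2 almost every realization is regular.

**Proposition 3.1.** *Fix a regular realization. Let $T$ be any set of $r$ indices such that $L_i(x^*)\ge L_j(x^*)$ whenever $i\in T$ and $j\notin T$. Then, for every $J$,*

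$$A_J\ \text{occurs}\quad\Longrightarrow\quad T\subseteq J\quad\Longrightarrow\quad B_J\ \text{occurs}. \tag{4}$$

**Proof.** *First implication.* If $A_J$ occurs, the $k$ largest costs of the pool at $x_J$ are indexed by $J$. Hence

$$f(x_J)=f_J(x_J)\le f_J(x^*)\le f(x^*),$$

and $x_J=x^*$ by uniqueness. Each $j\notin J$ therefore has a cost at $x^*$ strictly below $r$ other costs, so $j\notin T$.

*Second implication.* Let $T\subseteq J$. It suffices to prove that $x_J=x^*$, because then $\bar L_J\ge\min_{i\in T}L_i(x^*)\ge L_j(x^*)$ for all $j\notin J$.

Let $\ell_1\ge\dots\ge\ell_m$ be the costs at $x^*$. The $d+2$ numbers $\ell_k,\dots,\ell_{r+1}$ are not all equal, so $\ell_{r+1}<\ell_k$. A set $K\not\subseteq J$ contains some $j\notin T$, whose cost is at most $\ell_{r+1}$. It thus misses an index of cost at least $\ell_k$, and substituting that index for $j$ strictly increases the sum. Consequently

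$$S_K(x^*)<f(x^*)\qquad\text{for } K\not\subseteq J. \tag{5}$$

Suppose that $x_J\ne x^*$. The minimizer of $f_J$ is unique, so

$$S_K(x_J)\le f_J(x_J)<f_J(x^*)\le f(x^*)\qquad\text{for } K\subseteq J. \tag{6}$$

Put $x_t:=(1-t)x^*+tx_J\in\mathcal X$ for $0<t<1$. By convexity,

$$S_K(x_t)\le(1-t)S_K(x^*)+tS_K(x_J).$$

For small $t$ the right-hand side is less than $f(x^*)$. This follows from (5) if $K\not\subseteq J$, and from (6) together with $S_K(x^*)\le f(x^*)$ if $K\subseteq J$. There are finitely many sets $K$, so $f(x_t)<f(x^*)$ for some $t$, a contradiction. □

**Theorem 3.1** (Ramponi & Campi, 2018). *Let $N\ge k+d$. Under Assumptions 3.1 and 3.2, $\mathrm{PS}_N$ has the $\mathrm{Beta}(k+d,N+1-k-d)$ distribution. That is, for $0\le\varepsilon\le1$,*

$$\mathsf P^N\{\mathrm{PS}_N\le\varepsilon\}=\int_0^\varepsilon g(p)\,dp,\qquad g(p):=\frac{N!}{(r-1)!\,(N-r)!}\,p^{r-1}(1-p)^{N-r}.$$

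**Proof.** Let $n\ge1$ and take a pool of size $m=N+n$. Any set of $r$ indices lies in exactly $\binom{m-r}{N-r}$ of the sets $J$. Summing (4) over $J$ therefore gives, almost surely,

$$\sum_J\mathbf 1_{A_J}\ \le\ \binom{m-r}{N-r}\ \le\ \sum_J\mathbf 1_{B_J}. \tag{7}$$

Given the observations indexed by $J$, the values $x_J$ and $\bar L_J$ are fixed, and the other $n$ observations are independent with law $\mathsf P$. By Lemma 3.1, $A_J$ and $B_J$ both have conditional probability $(1-\mathrm{PS}_J)^n$. Since $\mathrm{PS}_J$ is distributed as $\mathrm{PS}_N$, both sums in (7) have mean $\binom mN\mathsf E[(1-\mathrm{PS}_N)^n]$. It follows that

$$\mathsf E[(1-\mathrm{PS}_N)^n]=\frac{\binom{m-r}{N-r}}{\binom mN}=\frac{N!\,(N+n-r)!}{(N-r)!\,(N+n)!}=\int_0^1(1-p)^n g(p)\,dp,$$

where the last step is Euler's integral $\int_0^1p^a(1-p)^b\,dp=a!\,b!/(a+b+1)!$. The same identity holds for $n=0$. The law of $\mathrm{PS}_N$ and the measure $g(p)\,dp$ thus assign the same integral to every polynomial. Polynomials are uniformly dense in $C[0,1]$ by the Weierstrass theorem, so the two measures coincide. □

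The proof is now complete. The following example shows that Proposition 3.1 does cover realizations with a tie across the threshold.

**Example 3.1** (A tie). Take $\mathcal X=\mathbb R$, $k=1$, $N=r=2$ and $m=3$, with $L_1(x)=x^2+2$ and $L_2(x)=L_3(x)=x^2+1$. This realization is regular, and $T$ may be either $\{1,2\}$ or $\{1,3\}$. No set $J$ passes the strict test, while these two sets pass the weak one. Neither test is equivalent to $T\subseteq J$, but (7) holds and reads $0\le1\le2$.

## 4. Further uses of the argument

The proof does not need the $k$ largest costs to be equally weighted, nor the rank $r$ to be exactly $k+d$. It therefore also gives the following statement, for which we claim no priority. The case $k=1$ is contained in Carè et al. (2015).

**Theorem 4.1.** *Let $w_1\ge\dots\ge w_k>0$, and let $r$ be any integer with $k+d\le r\le N$. Redefine $f_J(x)$ as $\sum_{s=1}^k w_sL_{(s)}(x)$, where $L_{(s)}(x)$ is the $s$th largest of the costs $L_i(x)$, $i\in J$. Define $x_J$, $\bar L_J$ and $\mathrm{PS}_J$ from this objective and this $r$. If Assumption 3.1 holds for the new objective and Assumption 3.2 holds, then $\mathrm{PS}_N$ has the $\mathrm{Beta}(r,N+1-r)$ distribution.*

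**Proof.** Let $K=(i_1,\dots,i_k)$ now range over ordered lists of distinct indices, and put $S_K:=\sum_s w_sL_{i_s}$. Each $S_K$ is convex. Since the weights are positive and nonincreasing, the rearrangement inequality gives $f_J=\max_{K\subseteq J}S_K$, as in (3).

In the proof of Proposition 3.1, the list $\ell_k,\dots,\ell_{r+1}$ has at least $d+2$ entries, so again $\ell_{r+1}<\ell_k$. The substitution leading to (5) still strictly increases $S_K(x^*)$, because every weight is positive. The rest of that proof, and the proof of Theorem 3.1, apply unchanged. □

## 5. Conclusions

Under the uniqueness and non-degeneracy assumptions of Ramponi and Campi, the Beta law for the probability of shortfall follows from one deterministic bracket, inequality (7). Its lower half uses the fact that adding costs below the threshold does not move the minimizer. Its upper half uses convexity and the gap between the $k$th and the $(k+d+1)$th largest cost. The two halves agree in expectation, so the observations that determine the solution never have to be identified uniquely.
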